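# Approximation limits for locating facilities against edge interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract**
Fröhlich and Ruzika showed how to delete $r$ edges of a tree so that as many customers as possible are cut off from given facilities. They asked about more general networks and about the locator, who places $p$ facilities to minimize this loss. We prove lower bounds for the locator on general graphs with $n$ nodes, unit costs and unit demands. Approximating the loss within $n^{1-\varepsilon}$ is NP-hard, even if $c_\varepsilon\log n$ times as many facilities may be opened. Building on a recent preprint on the hardness of sparsest cut, we show that approximation within any constant is $\Sigma_2^p$-hard. This second-level hardness has a limit: with an NP oracle, ratio $O(\log n)$ is attainable in polynomial time. Ratio $(\log n)^{1-\varepsilon}$ is not, unless $\exists\forall$-formulas with $m$ clauses can be decided in time $2^{m^{1-\Omega(1)}}$ with an NP oracle.

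**Keywords** Network interdiction · Network location · Hardness of approximation · Polynomial hierarchy

**Mathematics Subject Classification** 90C27 · 90B80 · 68Q17 · 68W25

## 1 Introduction

Location planning under attack involves two players. A locator opens facilities, and an interdictor then destroys part of the network. Such problems are often complete for $\Sigma_2^p$, the second level of the polynomial hierarchy. In that case, even polynomially many calls to an integer programming solver are not expected to find an optimal plan. It is natural to ask how much accuracy has to be given up before this obstacle disappears.

In this article, we study the question for the reachability objective of Fröhlich and Ruzika (2022). The interdictor deletes at most $r$ edges, and the *loss* is the number of nodes left without a path to a facility. Fröhlich and Ruzika solve the interdictor's problem on trees. They propose two extensions, to more general graphs and to the locator's problem. We determine how far one can get when both steps are taken.

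For the related covering objective, the locator's problem is $\Sigma_2^p$-complete (Fröhlich and Ruzika 2021). This result concerns exact solutions. Deciding whether the loss can be made zero is a source location problem and takes polynomial time (Arata et al. 2002), while versions with non-uniform costs and demands are as hard as set cover (Sakashita et al. 2008). Placements with small loss are close to the detection sets of Kleinberg (2004) and Feige and Mahdian (2006), who bound their size in the worst case. Bicriteria algorithms for the interdictor's problem and its relatives are given by Svitkina and Tardos (2004), Hayrapetyan et al. (2005) and Engelberg et al. (2007). Second-level inapproximability is known for problems in logic (Umans 1999) and for some bilevel knapsack problems (Caprara et al. 2014). We know of no earlier result of this kind for the reachability objective.

Our contribution is to show that the complexity class of the locator's problem depends on the approximation factor $\alpha$.

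| Factor $\alpha$ | Complexity of the gap problem | Reference |
|---|---|---|
| any constant | $\Sigma_2^p$-complete, using OpenAI (2026) | Theorem 2 |
| $(\log n)^{1-\varepsilon}$ | $\exists\forall$-SAT reduces to it in subexponential time | Theorem 3 |
| $C\log n\le\alpha\le n^{1-\varepsilon}$ | NP-complete | Theorems 1 and 4 |

The main construction forces the locator to encode a graph in the positions of the facilities. The interdictor then gains a large factor if this graph has a cheap cut with a small side.

Section 2 states the problems. Section 3 proves the lower bounds, and Sect. 4 gives the algorithm that limits them. Section 5 lists what remains open.

## 2 Definitions and problem setup

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes, and let $p,r\ge1$ be integers. We write $\delta(X)$ for the set of edges leaving $X\subseteq V$. Logarithms are binary.

An *attack* on a facility set $S$ is a set $X\subseteq V\setminus S$ with $|\delta(X)|\le r$. The nodes that are non-reachable after deleting at most $r$ edges form an attack. Conversely, every attack can be cut off. Hence the interdictor's optimal value is
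$$\operatorname{loss}(S):=\max\{|X| : X\text{ is an attack on }S\}.$$

**Problem 1** (Locator)

Input: A graph $G$ and integers $p,r$.

Task: Find $S\subseteq V$ with $1\le|S|\le p$ minimizing $\operatorname{loss}(S)$. The minimum is denoted by OPT.

**Problem 2** ($\mathrm{GAP}_\alpha$)

Input: An instance of Problem 1 and an integer $L\ge1$.

Task: Accept if $\mathrm{OPT}\le L$, and reject if $\mathrm{OPT}>\alpha(n)L$.

This promise problem is trivial for $\alpha=n$, and it lies in $\Sigma_2^p$ for every $\alpha\ge1$. An NP oracle can evaluate $\operatorname{loss}(S)$. Thus, an $\alpha$-approximation algorithm with an NP oracle solves $\mathrm{GAP}_\alpha$ with the same oracle.

We use the following $\Sigma_2^p$-complete problem (Stockmeyer 1976).

**Problem 3** ($\exists\forall$-SAT)

Input: A 3-CNF formula $\varphi(z,y)$ with $m$ clauses.

Task: Decide whether $\varphi(z,\cdot)$ is unsatisfiable for some $z$.

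## 3 Lower bounds

Our constructions use a hub node on which no facility may be placed. We simulate it by a grid.

**Definition 1** A *skeleton* is a multigraph $\Gamma$ with a *hub* $t$ and a set of *marked* nodes other than $t$. For integers $b>\max\{r,\deg(t)\}$ and $P\ge0$, its *expansion* is built as follows.

1. Subdivide every edge once.
2. Replace $t$ by a $b\times b$ grid, attaching each former edge of $t$ to the first node of a separate row.
3. Attach $P$ leaves to every marked node.

The expansion is a simple graph. We call its new nodes *auxiliary*. They have degree at most 4.

**Lemma 1** *Let $S$ be a facility set in the expansion of $\Gamma$.*

(i) *Suppose that no facility is auxiliary and that at most $r$ edges are deleted. Then some $X\subseteq V(\Gamma)\setminus S$ with $|\delta_\Gamma(X)|\le r$ contains all non-reachable nodes of $V(\Gamma)\setminus\{t\}$. Moreover, if $t\notin X$, at most $r^2$ grid nodes are non-reachable.*

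(ii) *Suppose that $a$ facilities are auxiliary and that $X\subseteq V(\Gamma)\setminus S$ satisfies $|\delta_\Gamma(X)|+4a\le r$. Then there is an attack that contains, apart from facilities, all leaves attached to $X$ and, if $t\in X$, the whole grid.*

***Proof*** (i) Delete an edge of $\Gamma$ if one of its halves, or an edge of its grid row, was deleted. This removes at most $r$ edges. Let $X$ be the set of nodes of $\Gamma$ that become non-reachable.

Since $b>r$, the intact rows and columns lie in one component, which misses at most $r^2$ grid nodes. Every remaining edge of $t$ leads to an intact row. Hence every remaining path of $\Gamma$ yields a path in the expansion, with this component in place of $t$.

(ii) Take the nodes that represent $X$, their leaves, and the subdivision nodes of edges inside $X$. This set has $|\delta_\Gamma(X)|$ outgoing edges. Removing an auxiliary facility from it adds at most 4. □

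***Example 1*** Consider a path $t,u,v,s$ and a set $B$ with $s\in B$ and $t\notin B$. The path has three edges in $\delta(B)$ if $u\in B$ and $v\notin B$, and one edge otherwise. If the budget pays for only one crossing, the undirected path enforces the implication $u\in B\Rightarrow v\in B$.

### 3.1 Hardness at the first level

**Theorem 1** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that it is NP-hard to distinguish between the following cases, even if $r\le n^\varepsilon$:*

- *some set of at most $p$ facilities has loss at most $n^\varepsilon$;*
- *every set of at most $cp\log n$ facilities has loss at least $n/2$.*

***Proof*** Take a set cover instance with $m$ elements and $\Phi\ge m$ incidences between elements and sets. For some $c_0>0$, it is NP-hard to distinguish whether there is a cover of size $k$ or every cover is larger than $c_0k\log\Phi$ (Raz and Safra 1997). We may assume that $\Phi$ is large.

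The skeleton has nodes $s$ and $t$ and one node for each set and each element. For every incidence $e\in A$, add a path $t,A,e,s$ of three new edges. For every element $e$, add an edge $te$. Put
$$r=\Phi+m-1,\qquad p=k+1,\qquad P=0,\qquad b=\Phi^{\lceil 2/\varepsilon\rceil}.$$

Suppose that $S$ consists of $s$ and a cover. For each element $e$, choose a covering set $A\in S$. Stop the path $t,A,e,s$ at $A$, and use its last edge for the path $t,e,s$. Together with the other incidence paths, this gives $r+1$ edge-disjoint paths from $t$ to $S$. So $t\notin X$ in Lemma 1(i), and the loss is $O(\Phi^2)\le n^\varepsilon$.

Now let $S$ be arbitrary. Let $U'$ contain the elements that are facilities or belong to a set that is a facility. Let $B$ consist of $s$, the sets in $S$, and $U'$. By Example 1, $|\delta_\Gamma(B)|=\Phi+|U'|$.

If $m-|U'|>4|S|$, then Lemma 1(ii) applies to the complement of $B$, and $\operatorname{loss}(S)\ge b^2-|S|\ge n/2$. Otherwise, we obtain a cover of size at most $5|S|$. Since $\log n=O(\varepsilon^{-1}\log\Phi)$, the claim follows for small $c$. □

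The proof converts any placement with loss below $n/2$ into a cover, so the bound also applies to algorithms that only output a placement. For $r\le n^\varepsilon$ and small $\varepsilon$, the logarithmic number of additional facilities is best possible up to a constant. The following argument uses the subtree decomposition of Feige and Mahdian (2006).

**Proposition 1** *In polynomial time, one can find $O(p\log n)$ facilities with loss at most $3r\cdot\mathrm{OPT}$.*

***Proof*** Assume $r\le|E|$ and try all values $L$ for OPT. If $L\ge1$, split a spanning tree into edge-disjoint subtrees with between $L$ and $3L$ edges each. If $L=0$, use the single nodes as subtrees.

For a subtree $C$, let $F_C(S)$ be the maximum flow value from $C$ to $S$, capped at $r+1$. It equals $r+1$ if $S$ meets $C$. The function $F_C$ is monotone and submodular, and $F_C(S)=r+1$ exactly if no attack contains $C$.

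An optimal placement attains this value for all $C$, since $C$ has more than $L$ nodes. The greedy algorithm for $\sum_C F_C$ therefore attains it with at most $(1+\ln(n(r+1)))p$ facilities (Wolsey 1982). Every subtree that meets an attack on this placement contains one of its outgoing edges. Hence the attack has at most $3Lr$ nodes. □

### 3.2 Hardness at the second level

We reduce from an intermediate problem.

**Definition 2** A *cut test* consists of a multigraph $H$ with terminals $s,t$, a nonempty node set $W$, and an integer $r_0\ge0$, all given in unary. A node set $B$ is *cheap* if $s\in B$, $t\notin B$ and $|\delta_H(B)|\le r_0$. The test is

- *large* if every cheap set contains at least $|W|/2$ nodes of $W$;
- *$g$-small* if some cheap set contains at most $|W|/g$ nodes of $W$.

The next lemma is the main step. Its expander layers follow the construction by Fox (2006) of partial orders without large mutually incomparable sets.

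**Lemma 2** *Let a Boolean circuit map each input $z$ to a cut test, and let $g\ge64$ be an integer. In time polynomial in $g$ and the circuit size, one can construct an instance of Problem 1 and an integer $L$ such that:*

(i) *if some test is large, then $\mathrm{OPT}\le L$;*

(ii) *if all tests are $g$-small, then $\mathrm{OPT}\ge L\lfloor\log_8 g\rfloor/74$.*

***Proof*** *Normalization.* Let $\nu$ bound the number of nodes, the number of edges and the threshold of every test. We modify each test as follows.

Add $\nu$ new nodes and distribute them as evenly as possible among the nodes of $W$. Join each to its assigned node by $r_0+1$ parallel edges, and let the new nodes replace $W$. This changes the fraction of $W$ in a cheap set by a factor of at most 2. Then add $\nu-r_0$ edges $st$, raise the threshold to $\nu$, and pad with isolated nodes.

All tests now have the same node set $U$, the same $s,t,W$, and threshold $\nu$. The fractions $1/2$ and $1/g$ have become $1/4$ and $2/g$. Give each pair of nodes $2\nu$ *slots* for parallel edges, and let $\sigma$ be the total number of slots. The graph $H_z$ is described by one bit per slot, and a circuit of polynomial size computes these bits.

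*Encoding.* Write this circuit as a 3-CNF formula whose satisfying assignments are its computations. Form the usual conflict graph. It has two adjacent literal nodes per variable and one clique per clause, and each clause node is adjacent to the opposite literal node.

Let $A$ be its node set, and let $p_0$ be the number of variables plus the number of clauses. Every independent set of size $p_0$ contains exactly the true literal nodes of one computation. Every input $z$ arises in this way. Put
$$p=p_0+1,\qquad N=(\nu gp)^2,\qquad h=\lfloor\log_8 g\rfloor\ge2 .$$

*The skeleton.* The skeleton contains $U$, $A$ and layers $V_1,\dots,V_h$ of $N$ marked nodes each. Its hub is $t$. There are three kinds of edges.

1. *Test edges.* For each slot, with end nodes $u,v$ and variable $\xi$, add two middle nodes. Join the first to $u,v,s,\bar\xi$ and the second to $u,v,t,\xi$. Put $r_1=2\sigma+2\nu$. Distribute $V_1$ evenly among the nodes of $W$, and join each node of $V_1$ to its assigned node by $r_1+1$ parallel edges.

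2. *Selection edges.* Let $Q$ be the number of test edges plus $4p$. Take $Q$ copies of every conflict edge. Join each $a\in A$ to $t$ by $Q(2|A|-\deg a)$ edges, where the degree refers to the conflict graph. Put $r_2=2Q|A|p_0$.

3. *Flow edges.* Let $M$ exceed both $r_1+r_2$ and the number of all previous edges. Since $N$ is a square, there is an explicit 8-regular multigraph on $N$ nodes whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ (Gabber and Galil 1981; Hoory et al. 2006, Theorem 8.2). Join consecutive layers according to its adjacency matrix, taking each edge $M$ times. Join every node of $V_1$ to $t$, and every node of $V_h$ to $s$, by $8M$ edges.

The flow edges decompose into $\Phi=8MN$ edge-disjoint paths from $t$ through the layers to $s$. Each marked node lies on $8M$ of them. The budget is
$$r=\Phi+r_1+r_2<\Phi+M .$$
Expand the skeleton with the smallest admissible $b$. Let $n_0$ be the number of nodes before the leaves are attached. Put $P=n_0+r+p$ and $L=37NP$.

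*Two cost formulas.* Let $B$ be a set with $s\in B$ and $t\notin B$. If $B\cap A$ spans $e$ conflict edges, the number of selection edges in $\delta(B)$ is
$$2Q\,(|A|\,|B\cap A|-e).\tag{1}$$
This equals $r_2$ for an independent set of size $p_0$. It is at most $r_2-2Q$ for every other set of size at most $p_0$. Adding a node raises it by at least $2Q>r_1$.

Suppose that $B\cap A$ is an independent set of size $p_0$ encoding $z$. The middle nodes of a slot are best placed with the majority of their neighbors. If $\xi$ is true, they contribute 4 edges when $B$ separates $u$ from $v$, and 2 edges otherwise. If $\xi$ is false, they contribute $|\{u,v\}\setminus B|+|\{u,v\}\cap B|=2$ edges. The minimum contribution of all slots is therefore
$$2\sigma+2\,|\delta_{H_z}(B\cap U)|.\tag{2}$$

*Proof of (i).* Let $S$ consist of $s$ and an independent set encoding a large test. Consider $X\subseteq V(\Gamma)\setminus S$ with $|\delta_\Gamma(X)|\le r$, and put $\mu_i=|X\cap V_i|/N$. The number of flow edges in $\delta_\Gamma(X)$ is a multiple of $M$, so it is at most $\Phi$. We claim that $\mu_i\le3/4$ for all $i$.

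If $t\notin X$, each of the $\mu_i\Phi$ paths through $X\cap V_i$ crosses the cut at least twice. Hence $\mu_i\le1/2$.

If $t\in X$, every path crosses exactly once, so $\mu_1\ge\dots\ge\mu_h$. At most $r_1+r_2$ other edges are cut. Let $B$ be the complement of $X$. By (1), we have $B\cap A=S\cap A$, and at most $r_1$ test edges are cut. Thus every node of $V_1$ is on the same side as its assigned node. By (2), the set $B\cap U$ is cheap. It contains at least a quarter of $W$, and the claim follows.

Put $\lambda=5\sqrt2/8<8/9$, and let $\mu,\mu'$ belong to consecutive layers. By the expander mixing lemma, the fraction of cut edges between these layers is at least
$$\mu+\mu'-2\mu\mu'-2\lambda\sqrt{\mu(1-\mu)\mu'(1-\mu')}\ \ge\ (1-\lambda)\big(\mu(1-\mu)+\mu'(1-\mu')\big)\ \ge\ \frac{\mu+\mu'}{36}.$$
There are $\Phi$ edges between consecutive layers, so $\sum_i\mu_i\le36$. Lemma 1(i) gives $\operatorname{loss}(S)\le36NP+n_0+r\le L$.

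*Proof of (ii).* Let $|S|\le p$. We construct a set $B$ whose complement satisfies Lemma 1(ii). To *close* a set means to add every node that can be reached from one of its marked nodes along flow edges in the direction of $s$. A closed set that contains $s$ but not $t$ has exactly $\Phi$ outgoing flow edges.

- If $s\notin S$, take $B=S\cap V(\Gamma)$. All skeleton nodes except $s$ and $t$ have degree at most $17M$. The required budget is at most $17Mp\le\Phi$.

- If $S$ consists of $s$ and an independent set of size $p_0$ in $A$, it encodes some $z$. Choose a cheap set of $H_z$ containing at most a $2/g$ fraction of $W$. Add $S$ and the nodes of $V_1$ assigned to this set, place the middle nodes optimally, and close. By (1) and (2), at most $r$ edges are cut. No facility is auxiliary.

- Otherwise, close $S\cap V(\Gamma)$. At most $r_2-2Q$ selection edges are cut. The saving pays for all test edges and all auxiliary facilities.

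In each case, the marked nodes of $B$ descend from at most $2N/g$ nodes. Hence $|B\cap V_i|\le8^{h-1}\cdot2N/g\le N/4$ for all $i$. It follows that
$$\operatorname{loss}(S)\ge\tfrac34hNP-p\ge\tfrac12hNP=hL/74 .\qquad□$$

To obtain hard cut tests, we use two known reductions. The first is from a recent preprint and is used in its usual gap form.

**Fact 1** (OpenAI 2026) For every constant $C>1$, approximating uniform sparsest cut within $C$ is NP-hard. That is, a 3-CNF formula can be mapped in polynomial time to a number $\phi>0$ and a graph on $q$ nodes with nonnegative rational capacities $c$. The minimum of $c(\delta(Y))/(|Y|(q-|Y|))$ over nonempty proper sets $Y$ is at most $\phi$ if the formula is satisfiable, and at least $C\phi$ otherwise.

**Fact 2** (Manurangsi 2026) Fix $\eta\in(0,1/4)$. A 3-CNF formula with at most $m$ clauses can be mapped in time $2^{m^{1-\eta+o(1)}}$ to a graph $F$ and an integer $k\ge2$. If the formula is satisfiable, $F$ has a $k$-clique. Otherwise, any $k$ nodes span at most $\binom k2/\gamma$ edges, where $\gamma=2^{\Omega(m^{1-4\eta})}$.

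Fact 2 is an unconditional consequence of Theorems 6 and 7 of that paper. One takes disjoint copies of the gap formula until it has $m'\ge m$ variables, and sets the parameter $\ell$ to $\lceil (m')^{1-\eta}\rceil$.

**Lemma 3** *A 3-CNF formula with at most $m$ clauses can be mapped to a cut test that is $g$-small if the formula is satisfiable and large otherwise,*

(i) *in polynomial time, for every constant $g$;*

(ii) *in time $2^{m^{1-\eta+o(1)}}$ with $g=2^{\Theta(m^{1-4\eta})}$, for every fixed $\eta\in(0,1/4)$.*

***Proof*** (i) Let $j=\lceil\log g\rceil$ and apply Fact 1 with $C=2j+1$. Scale the capacities so that $\phi=q^2$, round them down, and cap them at $Cq^4$. This gives a multigraph of polynomial size. Its minimum ratio is at most $q^2$ in the satisfiable case and at least $2jq^2$ otherwise.

Let $W$ be the node set of its $j$-th Cartesian power. Join every node of $W$ to $s$ by $jq^3$ edges, leave $t$ isolated, and put $r_0=jq^3|W|-1$. For $B\subseteq W$, the set $B\cup\{s\}$ is cheap exactly if fewer than $jq^3|B|$ edges of the power leave $B$.

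In the satisfiable case, take a sparsest set $Y$ with $|Y|\le q/2$. Then $B=Y^j$ meets this condition, and $|B|\le|W|/g$.

In the unsatisfiable case, apply the lower bound on each coordinate line of the power. Let $\operatorname{Var}_i$ denote the variance over coordinate $i$. By the Efron–Stein inequality, the number of edges leaving $B$ is at least
$$2jq^3|W|\sum_{i=1}^j\mathbb E\operatorname{Var}_i(\mathbf 1_B)\ \ge\ 2jq^3|B|\Big(1-\frac{|B|}{|W|}\Big).$$
Hence cheap sets contain more than half of $W$.

(ii) Apply Fact 2, lowering $\gamma$ to $2^{\Theta(m^{1-4\eta})}$ if necessary. Join each node $u$ of $F$ to $s$ by $\deg_F(u)$ edges. If $B\subseteq V(F)$ spans $e(B)$ edges, then $2|E(F)|-2e(B)$ edges leave $B\cup\{s\}$. We take the threshold $2|E(F)|-2\binom k2$, so that cheap sets span at least $\binom k2$ edges.

In the unsatisfiable case, averaging over the $k$-subsets of such a set $B$ gives $\binom{|B|}2\ge\gamma\binom k2$. Thus $|B|\ge3gk$ for $g=\lfloor\sqrt{\gamma/18}\rfloor$.

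Choose a prime $q$ between $3g|V(F)|$ and twice that number. Identify $V(F)$ with a subset of $\mathbb Z_q$, and put $W=\mathbb Z_q^2$ and $D=\lceil2q/(3gk)\rceil\le q/(gk)$. Whenever $u=a+ib$ is a node of $F$ and $0\le i<D$, add $2|E(F)|+k^2$ copies of the path $t,u,(a,b),s$. Raise the threshold by one for each added path. By Example 1, a cheap set containing $u$ must contain $(a,b)$.

A $k$-clique forces at most a fraction $kD/q\le1/g$ of $W$ into the set, so the satisfiable case is $g$-small. For random $(a,b)$, the $D$ points $a+ib$ are uniform and pairwise independent. A set of at least $3gk$ nodes is hit at least twice in expectation. By Chebyshev's inequality, it is hit with probability at least $1/2$. So the unsatisfiable case is large. □

**Theorem 2** *Given Fact 1, $\mathrm{GAP}_\alpha$ is $\Sigma_2^p$-complete for every constant $\alpha\ge1$.*

***Proof*** Choose a constant $g$ with $\lfloor\log_8g\rfloor>74\alpha$. Given $\varphi$, build a circuit that maps $z$ to the test of Lemma 3(i) for $\varphi(z,\cdot)$. Apply Lemma 2. □

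**Theorem 3** *Let $\varepsilon\in(0,1)$ and $\alpha=(\log n)^{1-\varepsilon}$. If $\mathrm{GAP}_\alpha$ is solvable in polynomial time with an NP oracle, then $\exists\forall$-SAT is solvable in time $2^{O(m^{1-\varepsilon/6})}$ with an NP oracle.*

***Proof*** Proceed as before, using Lemma 3(ii) with $\eta=\varepsilon/5$. The instance is built in time $2^{m^{1-\eta+o(1)}}$, so $\log n\le m$ for large $m$. Its gap is $\Omega(m^{1-4\eta})$, which then exceeds $(\log n)^{1-\varepsilon}$. □

## 4 Algorithmic approach

We now show that the second-level hardness ends at factor $O(\log n)$. The tool is a polynomial-time estimate of $\operatorname{loss}(S)$. It has to respect the budget exactly, since a single additional edge can change the loss by a polynomial factor in the instances of Theorem 1.

Fix $S$ and merge it into one node $s$, keeping parallel edges. Each edge gives two opposite arcs. A *flow* is an antisymmetric function $f$ on the arcs with values in $[-1,1]$, whose net outflow $\operatorname{div}(v)$ is nonnegative for $v\ne s$. Its value is $|f|=-\operatorname{div}(s)$.

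The first lemma uses the random ball partition of Calinescu et al. (2005). We apply it in stages, and we use the flow to pay for edges that are long in only one direction.

**Lemma 4** *For every constant $K\ge1$ there is a rational $c_K\in(0,1/16]$ with the following property. Let $1\le k\le n$ and $A\subseteq V\setminus\{s\}$ with $|A|\ge k/4$. Let $f$ be a flow, and let $\ell\ge0$ be arc lengths. For $u\in A$, let $\psi_u:V\to[0,1]$ satisfy $\psi_u(u)=0$ and $\psi_u(w)\le\psi_u(v)+\ell(v,w)$ on all arcs. Put $D_u=\{v:\psi_u(v)<1\}$, and assume:*

(a) *$|D_u\cap A|\le c_Kk$ for all $u\in A$;*

(b) *for each node $v$, the sets $D_u$ containing $v$ together cover at most $k$ nodes of $A$;*

(c) *$\Lambda:=|f|+\sum_{\text{arcs }a}(1+f(a))\ell(a)\le Kr|A|/k$.*

*Then an attack with $\Omega(k/\log n)$ nodes can be found in polynomial time.*

***Proof*** Choose $i_0\ge2$ with $\sum_{i\ge i_0}4^i2^{-2^i}\le1/(88K)$. Put $c_K=2^{-2^{i_0}}$ and $k_i=k2^{-2^i}$. Let $I$ be the last index with $k_I\ge1$. Then $2^I\le\log n$, and $I\ge i_0$ by (a). For $i_0\le i\le I$, define
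$$\Delta_i=\tfrac14\big(2^{-i}+(2/3)^{I-i}\big),\qquad R_{i_0}=1,\qquad R_{i+1}=R_i-\Delta_i>0 .$$

*Stages.* We maintain that, before stage $i$, each set $\{\psi_u<R_i\}$ contains at most $k_i$ uncovered nodes of $A$. Initially, this is (a).

In stage $i$, as long as some set $\{\psi_u\le R_{i+1}\}$ contains more than $k_{i+1}$ uncovered and unreserved nodes of $A$, make $u$ a center and reserve these nodes. Choose $\theta\in[R_{i+1},R_i)$ uniformly, and order the centers randomly.

Assign each node $v\in V$ to the first center $u$ with $\psi_u(v)\le\theta$, if there is one. Together with the class of unassigned nodes, this defines a partition $\Pi_i$ of $V$. The previously uncovered nodes assigned to one center form a *piece* and become covered.

Each piece of stage $i$ contains at most $k_i$ nodes of $A$. All reserved nodes are covered, so the invariant is maintained. Since $k_{I+1}<1$, all of $A$ is covered after stage $I$.

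*Cost of a stage.* By (b), each node lies in $D_u$ for at most $k/k_{i+1}$ centers $u$. Put $J=2k/k_{i+1}=2^{2^{i+1}+1}$. The harmonic number $H_J$ is at most $2^{i+1}$.

Fix $\theta$, and let $n_\theta(v)$ count the centers with $\psi_u(v)\le\theta$. For an edge $vw$, let $j\le J$ count the centers that satisfy this for $v$ or for $w$. Put $\pi(v,w)=H_j-H_{n_\theta(w)}\geq 0$. If $j=0$, the edge is not cut. Otherwise, $\Pi_i$ cuts it with probability
$$\frac{j-n_\theta(w)}j+\frac{j-n_\theta(v)}j\le\pi(v,w)+\pi(w,v).$$
Since $\pi(v,w)-\pi(w,v)=H_{n_\theta(v)}-H_{n_\theta(w)}$, we have
$$\sum_af(a)\pi(a)=\sum_v\operatorname{div}(v)H_{n_\theta(v)}\ge-|f|H_J .$$
The expected number of cut edges is therefore at most $|f|H_J+\sum_a(1+f(a))\pi(a)$.

Moreover, $j\le n_{\theta+\ell(v,w)}(w)$. The function $\chi(\theta)=H_{\min\{J,n_\theta(w)\}}$ is nondecreasing with values in $[0,H_J]$, and $\pi(v,w)\le\chi(\theta+\ell(v,w))-\chi(\theta)$. So the average of $\pi(v,w)$ over $\theta$ is at most $\ell(v,w)H_J/\Delta_i$.

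Altogether, the expected number of edges cut by $\Pi_i$ is at most
$$2^{i+1}\Lambda/\Delta_i\le8\Lambda\min\{4^i,\ 2^I(3/4)^{I-i}\}.\tag{3}$$
This bound can be met deterministically. Only polynomially many values of $\theta$ matter, and the order can be fixed by conditional expectations using the probability above.

*Choosing the attack.* An edge leaving a piece of stage $i$ is cut by one of $\Pi_{i_0},\dots,\Pi_i$. By (3), these pieces have total boundary at most $22\Lambda4^i$. So the pieces with more than $r$ outgoing edges contain at most
$$\sum_i\frac{22\Lambda4^i}{r}\,k_i\le|A|/4$$
nodes of $A$. A piece containing $s$ has at most $c_Kk\le|A|/4$ nodes of $A$.

The remaining pieces contain at least $|A|/2$ nodes. By (3), their total boundary is at most $64\Lambda\log n$. Merge them into groups as long as the boundary sizes within a group sum to at most $r$. At most one group has sum at most $r/2$, so there are at most
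$$1+128\Lambda(\log n)/r\le(4+128K\log n)|A|/k$$
groups. The largest one is the desired attack. □

Let $\mathcal P$ be the polytope of semimetrics $d$ on $V$ that satisfy
$$\sum_{e\in E}d(e)\le r,\qquad d(u,v)+x_u+x_v\le2\quad(u,v\in V),$$
where $x_v:=d(s,v)$. It contains the cut metric of every attack. Put
$$y(u,v)=\tfrac12\big(d(u,v)+x_v-x_u\big).$$
Then $0\le y(u,v)\le1-x_u$, and $y$ satisfies the directed triangle inequality. For an attack $X$, it indicates that $u\notin X$ and $v\in X$. From now on, let $\beta=c_{16}/2$.

**Lemma 5** *Let $C\subseteq V\setminus\{s\}$ with $|C|\ge2$. In polynomial time, one can find an attack with $\Omega(|C|/\log n)$ nodes or certify that every attack misses more than $\beta|C|$ nodes of $C$.*

***Proof*** Search for $d\in\mathcal P$ with
$$\sum_{v\in C}y(u,v)\ge(1-\beta)|C|(1-x_u)\qquad(u\in C).\tag{4}$$
If there is none, we have the certificate. Otherwise, let $T$ consist of the $\lceil|C|/2\rceil$ nodes of $C$ with the largest values $x_v$. Put $A=C\setminus T$ and $\rho=1-\min_{v\in T}x_v$.

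Give each node of $T$ a supply of $2r/|T|$, and compute a maximum flow $f$ to $s$. If $|f|\le r$, a minimum cut yields a set $Y\not\ni s$ with
$$|\delta(Y)|+2r|T\setminus Y|/|T|\le r .$$
This is an attack with at least $|C|/4$ nodes.

Suppose that $r<|f|\le2r$. Then
$$0\le\sum_a(1+f(a))y(a)=\sum_ed(e)-\sum_v\operatorname{div}(v)x_v\le r-|f|(1-\rho).$$
Hence $\rho>0$, and the sum is at most $r\rho$. We apply Lemma 4 with $K=16$, $k=|C|$, $\ell=2y/\rho$ and $\psi_u(v)=\min\{1,2y(u,v)/\rho\}$.

Condition (b) is trivial, and (c) holds because $\Lambda\le4r$. For (a), note that $1-x_u\ge\rho$ for $u\in A$. By (4), the nonnegative numbers $1-x_u-y(u,v)$, $v\in C$, sum to at most $\beta|C|(1-x_u)$. Each $v\in D_u\cap C$ contributes more than $(1-x_u)/2$. Thus $|D_u\cap C|\le2\beta|C|=c_{16}k$. □

If Lemma 5 returns the certificate for $C$, every attack satisfies
$$\sum_{v\in C}d(u,v)\ge\beta|C|x_u\qquad(u\in V).\tag{5}$$
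These inequalities resemble the spreading constraints of Bansal et al. (2014). We generate them only when rounding fails, as in Carr et al. (2000).

**Lemma 6** *An attack with $\Omega(\operatorname{loss}(S)/\log n)$ nodes can be found in polynomial time.*

***Proof*** We try all values $k$ and keep the best attack, so assume $k=\operatorname{loss}(S)\ge1$. Put $K=192/\beta$. If $k<2/c_K$, any nonempty attack suffices, and minimum cuts between single nodes and $s$ find one.

Otherwise, let $d\in\mathcal P$ satisfy $\sum_vx_v\ge k$. We show how to find either the desired attack or a violated inequality (5). Put $C_u=\{v\ne s:d(u,v)<\beta x_u\}$.

If $|C_u|>c_Kk$ for some $u$, apply Lemma 5 to $C_u$. It returns a sufficiently large attack or a certificate. In the latter case, $d$ violates (5) for $C_u$ and $u$.

Now suppose that $|C_u|\le c_Kk$ for all $u$. For $\tau=1,\frac12,\frac14,\dots$, let $A_\tau=\{v:\tau/2<x_v\le\tau\}$. For $u\in A_\tau$, put
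$$\psi_u(v)=\min\{1,\ 8d(u,v)/(\beta\tau)\}.$$
Give an arc $(v,w)$ the length $\ell_\tau(v,w)=8d(v,w)/(\beta\tau)$ if $x_v$ or $x_w$ lies in $(\tau/4,2\tau]$, and length zero otherwise. In the second case, $\psi_u=1$ at both ends. So the arc inequalities of Lemma 4 hold.

Condition (a) holds since $D_u\subseteq C_u$. If $D_{u'}$ meets $D_u$, all its nodes are within distance $3\beta\tau/8<\beta x_u$ of $u$. Hence $D_{u'}\subseteq C_u$, which gives (b).

Take $f=0$ and $\Lambda_\tau=\sum_a\ell_\tau(a)$. Each edge has positive length for at most six values of $\tau$, so $\sum_\tau\tau\Lambda_\tau\le96r/\beta$. On the other hand, $\sum_\tau\tau|A_\tau|\ge k$, and the classes with $|A_\tau|<k/4$ contribute at most $k/2$. Some class therefore has $|A_\tau|\ge k/4$ and $\Lambda_\tau\le Kr|A_\tau|/k$. Lemma 4 yields the attack.

Finally, consider the polytope given by $\mathcal P$, the constraint $\sum_vx_v\ge k$, and all certified inequalities (5). It is nonempty, and its inequalities have polynomial encoding length. Run the ellipsoid method with the above procedure as separation routine (Grötschel et al. 1988). Within polynomial time, the procedure returns an attack, at the latest when it is applied to a point of the polytope. □

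We can now state the final result.

**Theorem 4** *There is a constant $C$ such that Problem 1 can be approximated within $C\log n$ in polynomial time with an NP oracle. Moreover, for every fixed $\varepsilon>0$, $\mathrm{GAP}_\alpha$ is NP-complete if $C\log n\le\alpha(n)\le n^{1-\varepsilon}$ for all large $n$.*

***Proof*** Let $\operatorname{est}(S)$ be the size of the attack found by Lemma 6. It is computable in deterministic polynomial time, and
$$\operatorname{est}(S)\le\operatorname{loss}(S)\le C\log n\cdot\operatorname{est}(S).$$
With an NP oracle, we can find a feasible $S$ minimizing $\operatorname{est}(S)$. Its loss is at most $C\log n\cdot\mathrm{OPT}$.

For $\alpha\ge C\log n$, a feasible $S$ with $\operatorname{est}(S)\le L$ exists if $\mathrm{OPT}\le L$, and none exists if $\mathrm{OPT}>\alpha L$. So the promise problem lies in NP. Hardness follows from Theorem 1, applied with $\varepsilon/2$. □

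## 5 Conclusion

On general graphs, the locator's version of the reachability problem has no polynomial-time $n^{1-\varepsilon}$-approximation unless P = NP. An NP oracle reduces the ratio to $O(\log n)$. Given Fact 1, it cannot reduce the ratio to a constant unless the polynomial hierarchy collapses.

Some questions remain. Theorem 3 uses a subexponential reduction, and we have not proved $\Sigma_2^p$-hardness for factor $c\log n$. By Lemma 2, this would follow from polynomial-time cut tests with polynomially large $g$. We also do not know whether the factor $r$ in Proposition 1 can be made polylogarithmic. Finally, our constructions contain large grids and are not planar, so they give no lower bounds for trees, graphs of bounded treewidth or planar graphs.

## References

Arata K, Iwata S, Makino K, Fujishige S (2002) Locating sources to meet flow demands in undirected networks. J Algorithms 42:54–68

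Bansal N, Feige U, Krauthgamer R, Makarychev K, Nagarajan V, Naor J, Schwartz R (2014) Min-max graph partitioning and small set expansion. SIAM J Comput 43:872–904

Calinescu G, Karloff H, Rabani Y (2005) Approximation algorithms for the 0-extension problem. SIAM J Comput 34:358–372

Caprara A, Carvalho M, Lodi A, Woeginger GJ (2014) A study on the computational complexity of the bilevel knapsack problem. SIAM J Optim 24:823–838

Carr RD, Fleischer LK, Leung VJ, Phillips CA (2000) Strengthening integrality gaps for capacitated network design and covering problems. In: Proceedings of SODA

Engelberg R, Könemann J, Leonardi S, Naor J (2007) Cut problems in graphs with a budget constraint. J Discrete Algorithms 5:262–279

Feige U, Mahdian M (2006) Finding small balanced separators. In: Proceedings of STOC

Fox J (2006) A bipartite analogue of Dilworth's theorem. Order 23:197–209

Fröhlich N, Ruzika S (2021) On the hardness of covering-interdiction problems. Theor Comput Sci. https://doi.org/10.1016/j.tcs.2021.04.007

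Fröhlich N, Ruzika S (2022) Interdicting facilities in tree networks. TOP 30:95–118

Gabber O, Galil Z (1981) Explicit constructions of linear-sized superconcentrators. J Comput Syst Sci 22:407–420

Grötschel M, Lovász L, Schrijver A (1988) Geometric algorithms and combinatorial optimization. Springer

Hayrapetyan A, Kempe D, Pál M, Svitkina Z (2005) Unbalanced graph cuts. In: Proceedings of ESA

Hoory S, Linial N, Wigderson A (2006) Expander graphs and their applications. Bull Am Math Soc 43:439–561

Kleinberg J (2004) Detecting a network failure. Internet Math 1:37–55

Manurangsi P (2026) Almost-polynomial ratio Almost-ETH-hardness of approximating densest k-subgraph. arXiv:1611.05991, version of October 2026

OpenAI (2026) Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math

Raz R, Safra S (1997) A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In: Proceedings of STOC

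Sakashita M, Makino K, Fujishige S (2008) Minimum cost source location problems with flow requirements. Algorithmica 50:555–583

Stockmeyer LJ (1976) The polynomial-time hierarchy. Theor Comput Sci 3:1–22

Svitkina Z, Tardos É (2004) Min-max multiway cut. In: Proceedings of APPROX

Umans C (1999) Hardness of approximating $\Sigma_2^p$ minimization problems. In: Proceedings of FOCS

Wolsey LA (1982) An analysis of the greedy algorithm for the submodular set covering problem. Combinatorica 2:385–393
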